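# Two-Sided Selective Inference for Group Effects, with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds for the norm $\rho$ of a $k$-dimensional projection of a Gaussian mean, conditional on an arbitrary open selection event. Yang, Barber, Jain and Lafferty gave a conservative lower bound for $\rho$. We construct both a lower bound $L$ and an upper bound $U$ with finite-sample conditional coverage. If the noise variance is one and the selection event has unknown probability $p$, then
$$\rho^2-L^2\lesssim\frac{\rho+\sqrt k}{p},\qquad U^2-\rho^2\lesssim\frac{\rho+\min(\rho^2,k)}{p}+\frac{\sqrt k}{p^2}.$$
We prove that these rates, the first capped at $\rho^2$, are minimax optimal for all $k$ and $\rho$ and all $p$ bounded away from one. For fixed $p$, selection therefore leaves the rate of the lower bound unchanged, but can worsen that of the upper bound by a factor of order $\sqrt k$.

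## 1 Introduction

Selective inference asks for guarantees that hold conditionally on the outcome of model selection [4]. For a linear function of a Gaussian mean, the truncated normal intervals of Lee et al. [8] provide such a guarantee exactly. They can be long. Kivaranovic and Leeb [7] showed that their expected length is often infinite, and Hoff and Tokdar [5] proved a related impossibility result for the best of several groups.

When variables are selected in groups, the natural effect size is nonlinear. It is the norm $\rho=\|\mathcal P_{\mathcal L}\mu\|_2$, where $\mathcal L$ is spanned by one selected group after the others have been regressed out. Loftus and Taylor [9] gave an exact test of $\rho=0$. Yang, Barber, Jain and Lafferty [16] extended this test to a conservative lower confidence bound for $\rho$.

Panigrahi, MacDonald and Kessler [11] point out that the approach of [16] lacks an upper bound. They develop approximate Bayesian inference for a randomized group lasso, and Huang et al. [6] give asymptotic confidence regions under similar randomization. A crude finite-sample upper bound follows by applying [8] to $k$ coordinates with a Bonferroni correction, but it overshoots $\rho^2$ by at least order $k\log k$ even without selection. To our knowledge, the attainable accuracy has not been determined for either bound.

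This paper determines it for both. We construct a two-sided interval under the assumptions of [16], bound the error of each endpoint, and prove matching impossibility results. The lower endpoint is explicit, and its error is smaller than that of [16] by a factor as large as order $\sqrt k$. The upper endpoint rests on an anti-concentration inequality for likelihood ratios of Gaussian mixtures, related to the surface area bounds of Ball [1] and Nazarov [10].

Section 2 reviews the result of [16] and states ours. Section 3 discusses computation for group-sparse selection methods. All proofs are in the appendix.

## 2 Main results: confidence bounds for the size of a projection

Let $Y\sim\mathcal N(\mu,\sigma^2\boldsymbol I_n)$ with $\sigma$ known, and rescale so that $\sigma=1$. Fix a nonempty open set $\mathcal A\subseteq\mathbb R^n$ and a subspace $\mathcal L$ of dimension $k\ge1$. In orthonormal coordinates for $\mathcal L$ and $\mathcal L^\perp$, write $Y=(\widetilde Y,W)$. Then $\widetilde Y=\theta+Z$, where $Z\sim\mathcal N(0,\boldsymbol I_k)$ is independent of $W$. With $|\cdot|$ denoting the Euclidean norm, our target is
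$$\rho=|\theta|=\|\mathcal P_{\mathcal L}\mu\|_2 .$$

Nonnegative statistics $L$ and $U$ are *valid* lower and upper bounds at level $\alpha$ if, respectively,
$$\mathbb P\{L\le\rho\mid Y\in\mathcal A\}\ge1-\alpha,\qquad \mathbb P\{\rho\le U\mid Y\in\mathcal A\}\ge1-\alpha\qquad\text{for all }\mu\in\mathbb R^n .$$

We write $\mathcal A_w=\{y:(y,w)\in\mathcal A\}$. The densities of $\mathcal N(\theta,\boldsymbol I_k)$ and $\mathcal N(0,s\boldsymbol I_k)$ are $\varphi_\theta$ and $h_s$, and $\gamma$ is standard Gaussian measure. Constants $C$ are absolute, constants $C_\alpha$ depend only on $\alpha$, and both may change from line to line.

### 2.1 Background: inference along a ray

Put $R=|\widetilde Y|$, $u=\widetilde Y/R$ and $\tau=\langle u,\theta\rangle$. We use the following facts from [16, Lemma 1 and Theorem 1]. Given $u$ and $W$, the radius $R$ has density
$$g_\tau(r)\propto r^{k-1}e^{-r^2/2+r\tau},\qquad r>0 .$$
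Conditioning also on $Y\in\mathcal A$ truncates this density to $\mathcal R=\{r>0:(ru,W)\in\mathcal A\}$. The mass that $g_x$, truncated to $\mathcal R$, gives to $(R,\infty)$ is strictly increasing in $x$. Let $T_\alpha$ be the value of $x$ at which this mass equals $\alpha$. Then
$$\mathbb P\{T_\alpha\le\tau\mid Y\in\mathcal A\}=\mathbb P\{\tau\le T_{1-\alpha}\mid Y\in\mathcal A\}=1-\alpha.\tag{1}$$
Since $\tau\le\rho$, the statistic $(T_\alpha)_+$ is a valid lower bound for $\rho$.

### 2.2 The cost of replacing $\rho$ by $\tau$

Let $Z_\perp$ be the component of $Z$ orthogonal to $\theta$. Then $\rho^2-\tau^2=\rho^2|Z_\perp|^2/R^2$. Outside an event of probability $Ce^{-k/C}$, we have $|Z_\perp|^2\ge k/2$ and $R^2\le2\rho^2+4k$. Hence, for *every* selection event of probability $p$,
$$\rho^2-(T_\alpha)_+^2\ \ge\ \frac{\rho^2\wedge k}{12}\tag{2}$$
with conditional probability at least $1-\alpha-Ce^{-k/C}/p$.

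Without selection, the classical noncentral $\chi^2$ interval locates $\rho^2$ to within order $\rho+\sqrt k$; see [3] for the corresponding minimax estimation theory. The loss in (2) is much larger than this throughout the range $k^{1/4}\ll\rho\ll k$.

### 2.3 Key lemma: anti-concentration of mixture likelihood ratios

Selection can make two Gaussian mixtures hard to distinguish by keeping only a region on which their likelihood ratio is nearly constant. Our key lemma limits the probability of such a region. For $\lambda>0$, set
$$e_\lambda(\theta)=\frac{|\theta|^2}{\lambda^2}+\frac{k^{1/4}}{\lambda}.$$

**Lemma 1** (Anti-concentration). *Let $f_0=\sum_i a_i\varphi_{\vartheta_i}$ and $f_1=\sum_j b_j\varphi_{\theta_j}$ be finite sums with positive weights, where $|\vartheta_i|\ge\lambda$ for all $i$. Then for every $x\in\mathbb R$,*
$$\int f_1\cdot\mathbb 1\{x\le\log(f_0/f_1)\le x+1\}\ \le\ C\sum_j b_j\,e_\lambda(\theta_j).$$

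The bound does not depend on the number of components or on the weights $a_i$.

### 2.4 Selective inference for the norm

**Theorem 1** (Two-sided selective inference). *For every $\alpha\in(0,1)$ there are valid nonrandomized lower and upper bounds $L$ and $U$ at level $\alpha$, depending only on $Y,\mathcal A,\mathcal L$ and $\alpha$, such that for all $\mu\in\mathbb R^n$ and $t\ge1$,*
$$\mathbb P\Big\{Y\in\mathcal A,\ \ \rho^2-L^2>\frac{8t}{\alpha}\big(\rho+\sqrt k\big)\Big\}\le\frac1t,\tag{3}$$
$$\mathbb P\Big\{Y\in\mathcal A,\ \ U^2-\rho^2>C_\alpha\big(t\rho+t(\rho^2\wedge k)+t^2\sqrt k\big)\Big\}\le\frac1t.\tag{4}$$

The interval $[L,U]$ has conditional coverage at least $1-2\alpha$. If $\mathbb P\{Y\in\mathcal A\}\ge p$, then taking $t=1/(\delta p)$ gives each rate in the abstract with conditional probability at least $1-\delta$. The construction uses neither $p$ nor $\rho$.

The next theorem shows that neither rate can be improved, even by a procedure tuned to $p$ and $\rho$.

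**Theorem 2** (Optimality). *Fix $\alpha\in(0,1/2)$ and $\bar p\in(0,1)$. There is $c=c(\alpha,\bar p)>0$ such that the following hold for all $n\ge k\ge1$, $\rho\ge0$ and $p\in(0,\bar p]$.*

*(a) There is an open set $\mathcal A$ such that, for every valid lower bound $L$, possibly randomized, some $\mu$ with $\|\mathcal P_{\mathcal L}\mu\|_2=\rho$ and $\mathbb P\{Y\in\mathcal A\}\ge p$ satisfies*
$$\mathbb P\Big\{\rho^2-L^2\ge c\min\Big(\rho^2,\frac{\rho+\sqrt k}{p}\Big)\ \Big|\ Y\in\mathcal A\Big\}\ge\frac12 .$$

*(b) There is an open set $\mathcal A$ such that, for every valid upper bound $U$, possibly randomized, some $\mu$ with $\|\mathcal P_{\mathcal L}\mu\|_2=\rho$ and $\mathbb P\{Y\in\mathcal A\}\ge p$ satisfies*
$$\mathbb P\Big\{U^2-\rho^2\ge c\Big(\frac{\rho+(\rho^2\wedge k)}{p}+\frac{\sqrt k}{p^2}\Big)\ \Big|\ Y\in\mathcal A\Big\}\ge\frac12 .$$

To compare with [16], fix $p$ and let $k$ be large. By (2) and the two theorems, the errors have the following orders.

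| Signal size | $\rho-(T_\alpha)_+$, from [16] | $\rho-L$ (optimal) | $U-\rho$ (optimal) |
|---|---|---|---|
| $k^{1/4}\le\rho\le k^{1/2}$ | at least $\rho$ | $\sqrt k/\rho$ | $\rho$ |
| $k^{1/2}\le\rho\le k$ | at least $k/\rho$ | $1$ | $k/\rho$ |

Thus the loss $\rho^2\wedge k$ in (2) can always be removed from the lower bound. It cannot in general be removed from the upper bound, even when the selection event has probability $0.99$.

For small $k$, the bound of [16] may have better constants than ours. The maximum of $T_{\alpha-\varepsilon}$ and our level-$\varepsilon$ lower bound is valid at level $\alpha$ and retains the optimal rate.

## 3 Applications to group-sparse regression methods

### 3.1 General recipe

Following [16], let $\mathcal A$ be the set of responses that give the observed outcome of the selection algorithm, and let $\mathcal S$ be the selected set of groups. For $g\in\mathcal S$, take $\mathcal L=\operatorname{span}(\mathcal P^\perp_{\boldsymbol X_{\mathcal S\setminus g}}\boldsymbol X_g)$, where $\boldsymbol X$ is the design matrix. Theorem 1 then applies to forward stepwise regression, iterative hard thresholding and the group lasso, with no change to these algorithms.

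### 3.2 The lower bound

For $\lambda\ge0$, put $\kappa_\lambda(x)=\frac14(|x|^2-k-\lambda^2)_+$ and
$$K_\lambda(x,s)=\kappa_\lambda(x)\exp\big\{-\big(\kappa_\lambda(x)+\lambda^2/2\big)s\big\}.$$
The lower bound of Theorem 1 is $L=\inf\{\lambda\ge0:E_\lambda(\widetilde Y,W)<1/\alpha\}$, where
$$E_\lambda(y,w)=\int_0^\infty\!\!\int_{\mathcal A_w}K_\lambda(x,s)\,e^{(|y|^2-|x|^2)/2}\,h_s(y-x)\,dx\,ds.\tag{5}$$
We show that $\mathbb E[E_\rho\mid Y\in\mathcal A]\le1$, so that $E_\rho$ is an e-value in the sense of [14].

To evaluate (5), draw $s$ from a positive density $q$ on $(0,\infty)$, and then draw $x\sim\mathcal N\big(\frac{\widetilde Y}{1+s},\frac{s}{1+s}\boldsymbol I_k\big)$. Completing the square shows that
$$\frac{K_\lambda(x,s)}{q(s)(1+s)^{k/2}}\exp\Big\{\frac{sR^2}{2(1+s)}\Big\}\,\mathbb 1\{(x,W)\in\mathcal A\}$$
is unbiased for $E_\lambda$. Each draw needs one run of the selection algorithm and serves all values of $\lambda$. The proof of validity uses only Markov's inequality, so it applies to an average of any fixed number of draws. The accuracy statement (3) concerns the exact integral.

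### 3.3 An upper bound from one additional line

Our upper bounds use the identity
$$\rho^2=2R\tau-R^2+|Z|^2.\tag{6}$$
Since (1) controls $\tau$, it remains to bound the length of the noise. The optimal bound in Theorem 1 does this by solving an infinite system of linear inequalities, for which we give no efficient algorithm. The following alternative is explicit.

Draw a uniform unit vector $V\in\mathbb R^k$ independently of $Y$. Let $[T_-,T_+]$ be the equal-tailed $1-\alpha/2$ truncated normal interval [8] for $\langle V,\theta\rangle$, computed from the intersection of $\mathcal A$ with the line through $Y$ in direction $(V,0)$. Set
$$N_*=\frac{4\sqrt k}{\alpha}\max\big\{T_+-\langle V,\widetilde Y\rangle,\ \langle V,\widetilde Y\rangle-T_-\big\},\qquad U_*^2=\big(2RT_{1-\alpha/4}-R^2+N_*^2\big)_+ .$$

**Proposition 1.** *The upper bound $U_*$ is valid at level $\alpha$. For all $\mu$ and $t\ge1$,*
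$$\mathbb P\{Y\in\mathcal A,\ U_*^2-\rho^2>C_\alpha(t\rho+t^2k)\}\le1/t .$$

By Theorem 2, this rate is optimal for groups of bounded size, and also for fixed $p$ when $\rho\ge\sqrt k$. The selection events of forward stepwise regression and iterative hard thresholding are given by quadratic inequalities [16], so the additional line is handled with the quadratic formula.

## 4 Conclusion

The effect size of a selected group admits two-sided finite-sample inference, and we have found the optimal rate for each endpoint. The rates are worst-case over selection events, and the constants have not been optimized. Two questions remain open: whether the rate (4) can be attained efficiently for large $k$, and which selection algorithms allow the term $\rho^2\wedge k$ to be dropped.

## A Proofs

### A.1 Proof of Theorem 1

#### The lower bound

Expanding the Gaussian densities gives
$$\varphi_\theta(y)\,e^{(|y|^2-|x|^2)/2}\,h_s(y-x)=e^{s\rho^2/2}\,\varphi_\theta(x)\,h_s(y-x-s\theta).$$
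Therefore
$$\varphi_\theta(y)E_\lambda(y,w)=\int_0^\infty\!\!\int_{\mathcal A_w}\varphi_\theta(x)\,\kappa_\lambda(x)e^{-\kappa_\lambda(x)s}\,e^{(\rho^2-\lambda^2)s/2}\,h_s(y-x-s\theta)\,dx\,ds.\tag{7}$$

*Validity.* Take $\lambda=\rho$ in (7), and integrate over $y$ and then over $s$. This gives $\int\varphi_\theta E_\rho(\cdot,w)\le\int_{\mathcal A_w}\varphi_\theta$, and hence $\mathbb E[E_\rho\mid Y\in\mathcal A]\le1$. Since $L>\rho$ implies $E_\rho\ge1/\alpha$, Markov's inequality proves validity.

*Accuracy.* As $\lambda$ increases, $\kappa_\lambda$ does not increase and $\kappa_\lambda+\lambda^2/2$ increases. So $E_\lambda$ is nonincreasing in $\lambda$, and $L<\lambda$ implies $E_\lambda<1/\alpha$.

Fix $w$ and $0\le\lambda<\rho$, and put $\Delta=\rho^2-\lambda^2$. Let $\omega=(2k+4\rho^2)^{1/2}$ be the standard deviation of $R^2$, and define
$$B=\big\{y\in\mathcal A_w:\ E_\lambda(y,w)<1/\alpha,\ \ \big||y|^2-k-\rho^2\big|\le\Delta/2\big\}.$$
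We bound the probability of $B$ by the argument behind the domination principle of potential theory [2].

Let $\zeta_s$ be Brownian motion with drift $-\theta$. For $\varepsilon>0$, its resolvent is
$$\mathcal Gf(y)=\mathbb E_y\int_0^\infty e^{-\varepsilon s}f(\zeta_s)\,ds=\int_0^\infty\!\!\int e^{-\varepsilon s}f(x)\,h_s(y-x-s\theta)\,dx\,ds ,$$
and $\int\mathcal Gf=\varepsilon^{-1}\int f$. Its generator $\mathcal D=\frac12\nabla^2-\langle\theta,\nabla\rangle$ satisfies $\mathcal D\varphi_\theta(y)=\frac12(|y|^2-k-\rho^2)\varphi_\theta(y)$. Put $f=(\varepsilon\varphi_\theta-\mathcal D\varphi_\theta)_+$. Dynkin's formula and $\mathbb ER^2=k+\rho^2$ give
$$\varphi_\theta=\mathcal G(\varepsilon\varphi_\theta-\mathcal D\varphi_\theta)\le\mathcal Gf,\qquad \int f\le\varepsilon+\frac\omega4 .$$

Let $B'\subseteq B$ be compact. On $B$ we have $\Delta/8\le\kappa_\lambda\le3\Delta/8$, so (7) yields
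$$\mathcal G(\varphi_\theta\mathbb 1_{B'})\le\frac8\Delta\varphi_\theta E_\lambda\le\frac8{\alpha\Delta}\mathcal Gf\qquad\text{on }B'.$$
Let $\varsigma$ be the entrance time of $\zeta$ into $B'$. For every $y\in\mathbb R^k$, the strong Markov property gives
$$\mathcal G(\varphi_\theta\mathbb 1_{B'})(y)=\mathbb E_y\big[e^{-\varepsilon\varsigma}\mathcal G(\varphi_\theta\mathbb 1_{B'})(\zeta_\varsigma)\big]\le\frac8{\alpha\Delta}\mathbb E_y\big[e^{-\varepsilon\varsigma}\mathcal Gf(\zeta_\varsigma)\big]\le\frac8{\alpha\Delta}\mathcal Gf(y),$$
where the integrands are zero if $\varsigma=\infty$. Integrate over $y$, let $\varepsilon\to0$, and take the supremum over $B'$. We obtain $\int_B\varphi_\theta\le2\omega/(\alpha\Delta)$.

The second condition in the definition of $B$ fails with probability at most $2\omega/\Delta$. Averaging over $w$,
$$\mathbb P\{Y\in\mathcal A,\ \rho^2-L^2>\Delta\}\le\frac{4\omega}{\alpha\Delta}\le\frac{8(\rho+\sqrt k)}{\alpha\Delta}.$$
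For $\Delta>\rho^2$ the event is empty. This proves (3).

#### The upper bound

We first convert Lemma 1 into a confidence radius.

**Lemma 2.** *Let $A\subseteq\mathbb R^k\times\mathbb R^m$ be Borel and let $\alpha\in(0,1)$. There is a Borel function $D:\mathbb R^k\times\mathbb R^m\to[1,\infty]$ such that for almost every $w$, simultaneously for all $\theta\in\mathbb R^k$ and $x>0$,*
$$\int_{A_w}\mathbb 1\{D(\cdot,w)<|\theta|\}\,\varphi_\theta\le\alpha\int_{A_w}\varphi_\theta,\qquad \int_{A_w}\mathbb 1\{D(\cdot,w)>x\}\,\varphi_\theta\le C_\alpha\,e_x(\theta).$$

*Proof.* We use the classical duality between tests and least favorable mixtures. Fix $\lambda>0$ and put $\alpha'=\alpha/2$. For $f_0,f_1$ as in Lemma 1 and $F=\log(f_0/f_1)$,
$$(f_0\wedge f_1-\alpha'f_0)_+\le f_1\,(1\wedge e^F)\,\mathbb 1\{F<\log(1/\alpha')\}.$$
Split the range of $F$ into unit intervals and apply Lemma 1 to each. With $K=C(3+\log(1/\alpha'))$, this gives
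$$\int(f_0\wedge f_1-\alpha'f_0)_+\le K\sum_jb_je_\lambda(\theta_j).\tag{8}$$
Inequality (8) also holds if either mixture is zero.

Let $\Psi=\{\psi\in L^2(\mathbb R^{k+m},\gamma):0\le\psi\le1\}$, which is convex and weakly compact. Consider the continuous affine functionals
$$\psi\mapsto\int_E\Big[\int_{A_w}(\psi-\alpha')\varphi_\vartheta\Big]\gamma(dw),\qquad \psi\mapsto\int_E\Big[\int_{A_w}(1-\psi)\varphi_\theta-Ke_\lambda(\theta)\Big]\gamma(dw),$$
indexed by Borel sets $E\subseteq\mathbb R^m$, vectors $\vartheta$ with $|\vartheta|\ge\lambda$, and arbitrary $\theta$.

A finite nonnegative combination of these functionals determines mixtures $f_0^w,f_1^w$ whose weights are simple functions of $w$. For $\psi(y,w)=\mathbb 1\{f_1^w(y)>f_0^w(y)\}$,
$$(\psi-\alpha')f_0^w+(1-\psi)f_1^w=f_0^w\wedge f_1^w-\alpha'f_0^w .$$
By (8), the combination is nonpositive at this $\psi$.

It follows that any finitely many of the functionals are simultaneously nonpositive somewhere on $\Psi$. Otherwise their joint image, a compact convex set, could be strictly separated from the nonpositive orthant, giving a nonnegative combination that is positive on all of $\Psi$. By weak compactness, a single $\psi_\lambda\in\Psi$ makes all the functionals nonpositive.

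Choose a Borel version of $\psi_\lambda$. Since $E$ is arbitrary, for almost every $w$ we have
$$\int_{A_w}\psi_\lambda\varphi_\vartheta\le\frac\alpha2\int_{A_w}\varphi_\vartheta\quad(|\vartheta|\ge\lambda),\qquad\int_{A_w}(1-\psi_\lambda)\varphi_\theta\le Ke_\lambda(\theta).\tag{9}$$
This holds first on countable dense sets of parameters, and then for all parameters by continuity.

Define
$$D=\sup\big(\{1\}\cup\{2^{j+1}:\ j=0,1,2,\dots,\ \ \psi_{2^j}\le1/2\}\big).$$
If $|\theta|\le1$, then $D\ge|\theta|$. If $2^j\le|\theta|<2^{j+1}$, then $D<|\theta|$ implies $\psi_{2^j}>1/2$, and (9) gives the first claim. For $x\ge1$, the integral in the second claim is at most
$$2K\sum_{j:\,2^{j+1}>x}e_{2^j}(\theta)\le C_\alpha e_x(\theta).$$
For $x<1$ the claim is trivial, because $e_x(\theta)>1$. $\square$

We now combine three confidence bounds, each at level $a=\alpha/6$.

*A bound on $\rho$.* Lemma 2 applied to $\mathcal A$ gives a valid upper bound $D$ for $\rho$, with
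$$\mathbb P\{Y\in\mathcal A,\ D>x\}\le C_\alpha\big(\rho^2/x^2+k^{1/4}/x\big).\tag{10}$$

*A bound on $|Z|$.* We use Gaussian splitting as in [12], but apply it after selection. Draw $\xi\sim\mathcal N(0,\boldsymbol I_k)$ independently, and put $Q=\widetilde Y+\xi$ and $Y'=-\sqrt2\,\xi$. Given $(Q,W)$,
$$Y'\sim\mathcal N(\theta',\boldsymbol I_k),\qquad\theta'=(\theta-Q)/\sqrt2 .$$
The selection event is $\{(Q+Y'/\sqrt2,W)\in\mathcal A\}$. Apply Lemma 2 with $(Q,W)$ in the role of $w$ to obtain an upper confidence bound $D'$ for $|\theta'|$. Then $N=\sqrt2D'+|\xi|$ satisfies $\mathbb P\{N<|Z|\mid Y\in\mathcal A\}\le a$. Since $\mathbb E|\theta'|^2=\mathbb E|\xi|^2=k$,
$$\mathbb P\{Y\in\mathcal A,\ N>x\}\le C_\alpha\big(k/x^2+k^{1/4}/x\big).\tag{11}$$

*A bound on $\tau$.* We use $T_{1-a}$ from (1), and need its accuracy. Let $g$ be a bounded density on $\mathbb R$ with all exponential moments finite. Let $\mathcal R$ have positive mass under $g$, and let $x>0$. If $r_0$ is an $a$-quantile of the density proportional to $g(r)e^{xr}\mathbb 1_{\mathcal R}(r)$, then
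$$\int_{\mathcal R\cap[r_0,\infty)}g\le\int_{\mathcal R}g(r)e^{x(r-r_0)}dr=\frac1a\int_{\mathcal R\cap(-\infty,r_0]}g(r)e^{x(r-r_0)}dr\le\frac{\|g\|_\infty}{ax}.\tag{12}$$
Take $g=g_\tau$, conditionally on $(u,W)$. The event $T_{1-a}>\tau+x$ implies $R\ge r_0$. Moreover, $\|g_\tau\|_\infty\le\int_0^\infty(-g_\tau')_+$, so
$$\mathbb E\|g_\tau\|_\infty\le\mathbb E\big(R-\tau-(k-1)/R\big)_+ .$$
For $k\le2$, this is at most $\mathbb E|Z|\le\sqrt2$, because $R-\tau=\langle u,Z\rangle$. For $k\ge3$, integration by parts in $r$ gives
$$\mathbb E\big(R-\tau-(k-1)/R\big)^2=1+(k-1)\,\mathbb ER^{-2}\le1+\frac{k-1}{k-2}\le3,$$
since $R^2$ stochastically dominates $\chi_k^2$. In both cases (12) yields
$$\mathbb P\{Y\in\mathcal A,\ T_{1-a}-\tau>x\}\le\frac2{ax}.\tag{13}$$

*Combining the bounds.* Define $\bar U\ge0$ by
$$\bar U^2=\min\big\{D^2,\ (2RT_{1-a}-R^2+N^2)_+\big\}.$$
By (6), $\bar U$ is valid at level $3a=\alpha/2$. Also by (6), the second entry of the minimum is at most $\rho^2+2R(T_{1-a}-\tau)_++N^2$.

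By (10), (11), (13) and Markov's inequality for $|Z|$, the following all hold on $\{Y\in\mathcal A\}$ outside an event of probability at most $1/(2t)$:
$$D^2\le C_\alpha(t\rho^2+t^2\sqrt k),\quad N^2\le C_\alpha(tk+t^2\sqrt k),\quad T_{1-a}-\tau\le C_\alpha t,\quad R\le\rho+Ct\sqrt k .$$
Use the first entry of the minimum when $\rho^2\le k$, and the second otherwise. This gives (4) for $\bar U$, with $1/(2t)$ on the right.

Finally, let $U$ be the lower median of $\bar U$ over $\xi$, with $Y$ held fixed. If $U<x$, then $\mathbb P\{\bar U<x\mid Y\}\ge1/2$. If $U>x$, then $\mathbb P\{\bar U>x\mid Y\}\ge1/2$. So replacing $\bar U$ by $U$ at most doubles both error probabilities. $\square$

### A.2 Proof of Lemma 1

*Step 1: a maximum of affine functions.* Let
$$M(y)=\max_i\big(\langle\vartheta_i,y\rangle+c_i\big),\qquad H(y)=\log\sum_jd_je^{\langle\theta_j,y\rangle},$$
where $|\vartheta_i|\ge\lambda$, $|\theta_j|\le r$ and $d_j>0$. The function $H$ is convex and $r$-Lipschitz. Put $b=k^{1/4}+6r^2/\lambda\ge1$ and $B=\{0\le M-H\le1\}$. We claim that
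$$\gamma(B)\le40\,b/\lambda.\tag{14}$$
As in Nazarov's surface area argument [10], we treat one part of $B$ along normal directions and the other along rays.

Let $\vartheta(y)$ be the slope of the first affine function that attains $M(y)$, and let $v(y)=\vartheta(y)/|\vartheta(y)|$. For $y,y'\in B$,
$$\langle\vartheta(y),y'-y\rangle\le M(y')-M(y)\le1+H(y')-H(y).\tag{15}$$
Put $J(y)=H(2y)-H(y)$. The set $B$ is covered by
$$B_1=\{y\in B:\langle v(y),y\rangle\le b\},\quad B_2=\{y\in B\setminus B_1:J(y)\le\lambda b/2\},\quad B_3=\{J>\lambda b/2\}.$$

For $B_1$, consider the piecewise translations $\Phi_s(y)=y+sv(y)$ with $0<s\le1/b$. Each is injective. Indeed, if $\Phi_s(y)=\Phi_s(y')$, then adding the subgradient inequalities for $M$ at $y$ and $y'$ gives
$$0\ge s\big(|\vartheta(y)|+|\vartheta(y')|\big)\big(1-\langle v(y),v(y')\rangle\big).$$
So $v(y)=v(y')$, and hence $y=y'$. It follows that
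$$\gamma(\Phi_sB_1)=\int_{B_1}e^{-s\langle v(y),y\rangle-s^2/2}\,\gamma(dy)\ge e^{-3/2}\gamma(B_1).$$

Now suppose that $\Phi_s(y)=\Phi_{s'}(y')$ with $y,y'\in B$ and $s'<s$. Write $\delta=y'-y$, so that $|sv(y)-\delta|=s'$. By (15), $\langle v(y),\delta\rangle\le(1+r|\delta|)/\lambda$. Hence
$$s(s-s')\le s^2-s'^2=2s\langle v(y),\delta\rangle-|\delta|^2\le\frac{2s}\lambda+\frac{s^2r^2}{\lambda^2}\le\frac{3s}\lambda .$$
So for each $z$, the set of $s$ with $z\in\Phi_sB_1$ has diameter at most $3/\lambda$. By Fubini's theorem, $\int_0^{1/b}\gamma(\Phi_sB_1)\,ds\le3/\lambda$. Therefore $\gamma(B_1)\le3e^{3/2}b/\lambda$.

For $B_2$, suppose that $y$ and $y'=(1+s)y$ both lie in $B_2$, with $s>0$. Convexity of $H$ along the ray gives $H(y')-H(y)\le\frac s{1+s}J(y')\le s\lambda b/2$. The left side of (15) is at least $s\lambda b$, so $s\le2/(\lambda b)$. On each ray, $B_2$ therefore confines $\log|y|$ to an interval of length $2/(\lambda b)$. The variable $\log|Z|$ is independent of the direction of $Z$. By Stirling's bound, its density is at most
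$$2(k/2)^{k/2}e^{-k/2}/\Gamma(k/2)\le\sqrt k .$$
Thus $\gamma(B_2)\le2\sqrt k/(\lambda b)\le2b/\lambda$.

For $B_3$, note that $2Z$ has the law of $Z+\sqrt3Z'$, where $Z'$ is an independent copy of $Z$. Jensen's inequality gives $\mathbb EH(z+\sqrt3Z')\le H(z)+3r^2/2$ for every $z$. Hence $\mathbb EJ(Z)\le3r^2/2\le\lambda b/4$. Since $J$ is $3r$-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}J(Z)\le9r^2$. By Chebyshev's inequality,
$$\gamma(B_3)\le\frac{144r^2}{(\lambda b)^2}\le\frac{24}{\lambda b}\le\frac{24b}\lambda .$$
Adding the three bounds proves (14).

*Step 2: from maxima to sums.* Let $M_0(y)=\log\sum_ie^{\langle\vartheta_i,y\rangle+c_i}$, and let $G,G_1,G_2,\dots$ be independent standard Gumbel variables. By the Gumbel-max identity, for each fixed $y$,
$$\max_i\big(\langle\vartheta_i,y\rangle+c_i+G_i\big)\overset d=M_0(y)+G .$$
The intercepts in (14) are arbitrary. Applying it conditionally on the $G_i$ to three unit intervals gives
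$$\gamma\{x\le M_0-H\le x+2\}\cdot\mathbb P\{0\le G\le1\}\le120\,b/\lambda .$$
Translating $y$ changes only the $c_i$ and $d_j$, so the same bound holds under any $\mathcal N(\theta,\boldsymbol I_k)$. Consequently, if $f$ is a finite positive combination of densities $\varphi_{\theta_j}$ with $|\theta_j|\le r$, then for every $\theta$ and $x$,
$$\int\varphi_\theta\cdot\mathbb 1\{x\le\log(f_0/f)\le x+2\}\le C\Big(\frac{k^{1/4}}\lambda+\frac{r^2}{\lambda^2}\Big).\tag{16}$$

*Step 3: means of different sizes.* For integers $m\ge0$, put $r_m^2=2^m\lambda k^{1/4}$. Let $m_j$ be the least $m$ with $|\theta_j|\le r_m$, and set $f^{(m)}=\sum_{j:\,m_j\le m}b_j\varphi_{\theta_j}$. Let $m(y)$ be the least $m$ with $f^{(m)}(y)\ge f_1(y)/2$. By minimality,
$$f_1(y)\le2\sum_{j:\,m_j\ge m(y)}b_j\varphi_{\theta_j}(y).$$
If $\log(f_0/f_1)(y)\in[x,x+1]$, then $\log(f_0/f^{(m(y))})(y)\in[x,x+2]$. By (16), the integral in the lemma is therefore at most
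$$2\sum_jb_j\sum_{m\le m_j,\ f^{(m)}\ne0}\int\varphi_{\theta_j}\mathbb 1\{x\le\log(f_0/f^{(m)})\le x+2\}\ \le\ C\sum_jb_j\sum_{m\le m_j}\frac{r_m^2}{\lambda^2}.$$
The inner sum is geometric, and $r_{m_j}^2\le2|\theta_j|^2+\lambda k^{1/4}$. This completes the proof. $\square$

### A.3 Proof of Theorem 2

We take $\mu=(\theta,0)$ and $\mathcal A=A\times\mathbb R^{n-k}$, so that $W$ acts only as external randomization. Write $P_\theta(A)=\int_A\varphi_\theta$. The set $A$ will be a band between two level sets of a likelihood ratio.

**Lemma 3.** *There is $\eta=\eta(\alpha,\bar p)>0$ with the following property. Let $\pi$ be a probability measure on $\{|\theta|=\rho\}$, and let $\nu$ be a nonzero finite measure on $\{|\vartheta|=\lambda\}$. Put $f_1=\int\varphi_\theta\,d\pi$, $f_0=\int\varphi_\vartheta\,d\nu$ and $F=\log(f_0/f_1)$. Suppose that $0<p\le\bar p$, and that $\int|F-x|f_1\le\eta/p$ for some $x\in\mathbb R$.*

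*Then there is a nonempty open set $A$ for which the following holds. If a test $\psi:\mathbb R^k\to[0,1]$ satisfies $\mathbb E_\vartheta[\psi\mid A]\le\alpha$ whenever $|\vartheta|=\lambda$, then some $\theta$ with $|\theta|=\rho$ has $P_\theta(A)\ge p$ and $\mathbb E_\theta[\psi\mid A]<1/2$.*

*Proof.* Choose $\varepsilon>0$ with $\alpha':=\alpha e^{2\varepsilon}<1/2$, and put $z=\eta/p$. We claim that for some open interval $I$ of length $2\varepsilon$, the open set $A=\{F\in I\}$ and its mass $Q=\int_Af_1$ satisfy
$$1-Q\le8zQ/\varepsilon.\tag{17}$$
If $z\le\varepsilon/2$, center $I$ at $x$. Markov's inequality gives $1-Q\le z/\varepsilon\le1/2$, which implies (17). If $z>\varepsilon/2$, the set $\{|F-x|<2z\}$ has mass at least $1/2$. It is covered by at most $4z/\varepsilon$ sets of the required form, so one of them has $Q\ge\varepsilon/(8z)$. This again implies (17).

Integrating the level constraint against $\nu$ gives $\int_A\psi f_0\le\alpha\int_Af_0$. On $A$, the ratio $f_0/f_1$ varies by a factor of at most $e^{2\varepsilon}$. Hence $\int_A\psi f_1\le\alpha'Q$.

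Let $\Theta=\{\theta:P_\theta(A)<p\}$. Then $(1-\bar p)\pi(\Theta)\le1-Q$. By (17), if $\eta$ is small enough,
$$\int_\Theta P_\theta(A)\,d\pi\le\frac{p(1-Q)}{1-\bar p}\le\frac{8\eta Q}{\varepsilon(1-\bar p)}<(1-2\alpha')Q .$$
Therefore $\int_{\Theta^c}P_\theta(A)\,d\pi>2\alpha'Q\ge2\int_A\psi f_1$, and some $\theta\notin\Theta$ on the sphere has the required property. $\square$

Put $v=\eta/(3p)$, so that $v\ge\eta/3$. We apply Lemma 3 to the tests $\mathbb 1\{L>\lambda\}$ and $\mathbb 1\{U<\lambda\}$, averaged over $W$ and any randomization. It suffices to construct $\pi$ and $\nu$ with
$$\int|F-x|f_1\le3v\quad\text{for some }x,\tag{18}$$
and with the required gap between $\lambda^2$ and $\rho^2$.

For $u$ uniform on $\mathbb S^{d-1}$ and $z\ge0$, define $\Lambda(z)=\log\mathbb Ee^{\sqrt z\,u_1}$. The product formula for Bessel functions [15, §15.41] gives
$$\Lambda(z)=\sum_{m\ge1}\log(1+z/j_m^2),$$
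where the $j_m$ are the positive zeros of $J_{d/2-1}$. The second and fourth moments of $u_1$ give $\Lambda'(0)=1/(2d)$ and $\Lambda''(0)=-1/(2d^2(d+2))$. Termwise differentiation then shows that
$$0<\Lambda'\le\frac1{2d},\qquad-\frac1{2d^3}\le\Lambda''\le0,\qquad0\le(z\Lambda'(z))'\le\frac1{2d}.\tag{19}$$

**Part (a).** If $\rho^2\ge k$, let $\pi$ and $\nu$ be point masses at $\rho e_1$ and $\lambda e_1$, with $\lambda=(\rho-v)_+$. Under $f_1$, the standard deviation of $F$ is at most $v$, so (18) holds. The gap satisfies $\rho^2-\lambda^2\ge\min(\rho^2,v\rho)$.

If $\rho^2<k$, take $\lambda^2=(\rho^2-v\sqrt k)_+$, and let $\pi$ and $\nu$ be uniform on their spheres. With $d=k$,
$$F(y)=\Lambda(\lambda^2|y|^2)-\Lambda(\rho^2|y|^2)+\text{const}.$$
By the last bound in (19), $F$ is Lipschitz in $|y|^2$ with constant $(\rho^2-\lambda^2)/(2k)\le v/(2\sqrt k)$. The variance of $|y|^2$ under $f_1$ is at most $6k$, so (18) holds. The gap is $\min(\rho^2,v\sqrt k)$. The two cases together prove (a).

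**Part (b).** We obtain the three terms by separate constructions, and use whichever gives the largest gap.

*The term $\rho/p$.* Point masses at $\rho e_1$ and $(\rho+v)e_1$ satisfy (18), with gap $2v\rho+v^2$. For $k=1$, this already proves (b).

For the other two terms, let $d=k-1\ge1$ and $s=\sqrt{1+v^2}$. We use a random measure $\nu$ with the Poisson weights of Ruelle's random energy model [13]. It plays the role of the random polytopes in [10].

Given $0\le r\le\rho$ and $\ell\ge0$, put $a=\sqrt{\rho^2-r^2}$. Let $\pi$ be the law of $(a,ru)$, and set
$$\nu=\sum_{i\ge1}\Gamma_i^{-s}\,\delta_{(a,\ell u_i)} .$$
Here the $\Gamma_i$ are the points of a unit-rate Poisson process on $(0,\infty)$, and the $u_i$ are independent and uniform on $\mathbb S^{d-1}$. Since $s>1$, the total mass $S=\sum_i\Gamma_i^{-s}$ is almost surely finite. The gap is $\lambda^2-\rho^2=\ell^2-r^2$.

Fix $y=(y_1,y')\in\mathbb R\times\mathbb R^d$. The points $\Gamma_ie^{-\ell\langle u_i,y'\rangle/s}$ form a Poisson process of constant rate $\mathbb Ee^{\ell\langle u,y'\rangle/s}$. Hence, over the randomness of $\nu$,
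$$F(y)\overset d=\log S+G(|y'|^2)+\text{const},\qquad G(z)=s\Lambda(\ell^2z/s^2)-\Lambda(r^2z),$$
where the constant is nonrandom and does not depend on $y$.

Campbell's formula gives $\mathbb Ee^{-zS}=\exp(-c_sz^{1/s})$ for some $c_s>0$. If $\mathcal E$ is an independent standard exponential variable, this says that $\mathcal E/S$ has the law of $(\mathcal E/c_s)^s$. Taking logarithms and variances,
$$\operatorname{Var}(\log S)=(s^2-1)\operatorname{Var}(\log\mathcal E)\le2v^2 .$$

Under $f_1$, the variable $\Xi=|y'|^2$ has mean $z_*=d+r^2$ and variance $2d+4r^2$. By Fubini's theorem, some realization of $\nu$ satisfies (18), provided that
$$\mathbb E|G(\Xi)-G(z_*)|\le v.\tag{20}$$

*The term $\sqrt k/p^2$.* Take $r=0$ and $\ell^2=sv\sqrt d$. By (19), $|G'|\le v/(2\sqrt d)$, so (20) holds. The gap is at least $v^2\sqrt d$.

*The term $(\rho^2\wedge k)/p$.* Put $\epsilon=(s-1)/(4s)$ and $r^2=\min(\rho^2,\epsilon d)$. Note that $\epsilon\le\min(1,v)/4$. The derivative
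$$G'(z_*)=\frac{\ell^2}s\Lambda'(\ell^2z_*/s^2)-r^2\Lambda'(r^2z_*)$$
is nonpositive at $\ell=0$. It is nonnegative at $\ell^2=sr^2$, because $\Lambda'$ is decreasing. Choose $\ell^2\in[0,sr^2]$ at which it vanishes.

By (19), the two terms of $G''$ have opposite signs, and each has absolute value at most $r^4/(2d^3)\le\epsilon^2/(2d)$. Taylor's theorem bounds the left side of (20) by $\frac12\cdot\frac{\epsilon^2}{2d}\cdot6d\le v$.

Since $r^2z_*\le2\epsilon d^2$, the equation $G'(z_*)=0$ and (19) give
$$\frac{\ell^2}{2ds}\ge r^2\Lambda'(r^2z_*)\ge\frac{r^2(1-2\epsilon)}{2d}.$$
Thus $\ell^2\ge(s+1)r^2/2$, and
$$\ell^2-r^2\ge\frac{s-1}2\,r^2\ge\frac{(s-1)^2}{8s}\,(\rho^2\wedge d).$$
The ratio $(s-1)^2/(sv)$ is bounded below by a positive constant on $v\ge\eta/3$, and $d\ge k/2$. So the gap is at least $c(\alpha,\bar p)(\rho^2\wedge k)/p$. $\square$

### A.4 Proof of Proposition 1

The first coordinate of $V$ satisfies $\mathbb P\{|V_1|<x\}\le x\sqrt k$ for $0<x\le1$. This is trivial for $k=1$, and for $k=2$ it follows from $\frac2\pi\arcsin x\le x$. For $k\ge3$, it holds because the density of $V_1$ is at most $\sqrt{k/(2\pi)}$. Since $V$ is independent of $Y$,
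$$\mathbb P\Big\{|Z|>\frac{4\sqrt k}\alpha|\langle V,Z\rangle|\ \Big|\ Y\in\mathcal A\Big\}\le\frac\alpha4 .$$
The interval $[T_-,T_+]$ misses $\langle V,\theta\rangle$ with conditional probability $\alpha/2$. Hence $\mathbb P\{N_*<|Z|\mid Y\in\mathcal A\}\le3\alpha/4$. Together with (1) and (6), this proves validity.

For accuracy, condition on $V$ and on the component of $Y$ orthogonal to $(V,0)$. Apply (12) with $a=\alpha/4$ to the $\mathcal N(\langle V,\theta\rangle,1)$ density and to its reflection. This gives
$$\mathbb P\big\{Y\in\mathcal A,\ \max(T_+-\langle V,\theta\rangle,\ \langle V,\theta\rangle-T_-)>x\big\}\le C_\alpha/x .$$
Also, $\langle V,Z\rangle\sim\mathcal N(0,1)$, and (13) holds with $a=\alpha/4$. So on $\{Y\in\mathcal A\}$, outside an event of probability at most $1/t$,
$$N_*\le C_\alpha t\sqrt k,\qquad T_{1-\alpha/4}-\tau\le C_\alpha t,\qquad R\le\rho+Ct\sqrt k .$$
By (6), $U_*^2-\rho^2\le2R(T_{1-\alpha/4}-\tau)_++N_*^2$, and the claim follows. $\square$
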